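# Linear Regression from a Ranking: The Exact Minimax Risk at the Dimension Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Xu, Balakrishnan, Singh and Dubrawski showed that pairwise comparisons make the label complexity of linear regression independent of the dimension, provided unlabeled points are plentiful. We determine how far this can be taken on a pool of $n$ Gaussian points in $\mathbb R^d$, allowing any number of noiseless comparisons. When $n/d\to1$, the minimax squared error for the direction of the regression vector is $(1+o(1))\kappa$, where

$$n-d+d\kappa=\sqrt{\log(e+d^2\kappa)/\kappa}.$$

The risk therefore passes from about $(d-n)/d$ to about $2\log(d/(n-d))/(n-d)^2$ across a window of width $(d\log d)^{1/3}$. At $n=d$ it is asymptotic to $(4\log d/(3d^2))^{1/3}$. One ridge regression on differences of consecutively ranked points attains the exact constant. In contrast, a vector that agrees with every comparison can have constant error inside the window. We also give the minimax rate for all $n$ and $d$, with and without noisy labels.

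## 1 Introduction

Fitting a linear function in $d$ dimensions from labels alone takes at least $d$ labels. Xu et al. (2018) showed that comparisons can do almost all of this work. Their algorithm, CLR, learns the direction of the regression vector by classifying differences of points, and spends labels only on its length.

Their guarantees count queries. In some applications the scarce resource is instead the set of items that can be compared.

**Example 1: A fixed cohort.** A clinician can compare any two patients in a study, but the number of patients may be no larger than the number of recorded features.

**Example 2: Sensing by order.** A device takes $n$ linear measurements of a signal and reports only their order (Nguyen et al., 2011).

In both cases comparisons can reveal at most the ranking of the $n$ items. The information in that ranking limits every improvement of CLR, and we compute this limit.

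### 1.1 Our Contributions

We take the features to be standard Gaussian, a case covered by the assumptions of Xu et al.

- In Section 2.2 we introduce Spacing Regression and bound its risk by $(1+o(1))\kappa$ when $n/d\to1$.
- In Section 2.3 we prove the matching lower bound, including the constant. It persists when every point also receives a label, as long as the noise variance is much larger than $\kappa$.
- In Section 2.4 we give the rate for all $n$ and $d$, with no logarithmic gap.
- In Section 2.5 we show that empirical risk minimization (ERM) can lose a polynomial factor, even when it uses all $\binom n2$ comparisons.
- In Section 3 we add $m$ noisy labels and find the minimax rate for regression.

### 1.2 Related Work

With $m$ labels and $Q$ noiseless comparisons, Xu et al. (2018, Section 3) state risk bounds $\widetilde O(1/m+d/Q)$ for passive queries and $\widetilde O(1/m+e^{-Q/d})$ for active ones. They prove a lower bound of order $1/m$, and a constant lower bound when $2Q+m<d$. The second argument reveals the exact value at every point involved in a query, so it says nothing once $d$ points are involved. Our lower bound covers that range.

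Cover (1967) counted the orderings that linear functions induce on a point set. Nguyen et al. (2011) studied reconstruction from the order of $n$ frame coefficients. They observed squared error decaying as $n^{-4}$ in simulations, in agreement with the known optimal decay. Pan et al. (2026) bound the set of directions consistent with a ranking of random antipodal pairs, and show an advantage over signs alone. These are the closest works on rankings, and we do not claim the $n^{-4}$ decay for large pools as new. We know of no earlier determination of the risk, or of its order, at the threshold $n\approx d$.

Jamieson and Nowak (2011) and Kane et al. (2017) study the number of comparison queries needed on a given pool. Exact Bayes risks are known when each observation depends on a single point (Opper and Haussler, 1991; Barbier et al., 2019). A ranking couples all the points, and our window is invisible on the scale of the ratio $n/d$.

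Several of our tools are classical. Generalized least squares on order statistics goes back to Lloyd (1952), and the representation of spacings by exponentials is surveyed by Pyke (1965). We use the leave-one-out resolvent identity of Silverstein and Bai (1995); see Cheng and Montanari (2024) for multiplicative approximations of ridge risk. The lower bound uses a posterior form of the van Trees inequality (Gill and Levit, 1995).

Section 2 treats the direction, Section 3 treats regression, and Section 4 lists open questions. Complete proofs are in the Appendix.

## 2 Estimating a Direction from a Ranking

### 2.1 Background and Problem Setup

Let $n,d\ge2$, and let $X_1,\dots,X_n$ be independent $N(0,I_d)$ vectors. The regression vector is $w^*=rv$, where $\|v\|=1$ and $0<r\le1$. There are two kinds of supervision.

1. **Ordinal supervision.** We observe the points and their order under $\langle w^*,\cdot\rangle$. This determines the answers to all comparison queries on the pool, adaptive or not.
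2. **Classical supervision.** For a uniformly random set of $m\le n$ points we observe $y_i=\langle w^*,X_i\rangle+\sigma\varepsilon_i$, with independent $\varepsilon_i\sim N(0,1)$.

Define

$$\mathfrak R(n,d)=\inf_{\widehat v}\sup_{\|v\|=1}\mathbb E\|\widehat v-v\|^2,\qquad \mathfrak M(m,n,d)=\inf_{\widehat w}\sup_{0<\|w^*\|\le1}\mathbb E\|\widehat w-w^*\|^2,$$

where $\widehat v$ uses ordinal supervision only and $\widehat w$ uses both kinds. These losses equal the mean squared prediction error at a new point.

Let $\mathbf X$ be the matrix whose rows $X_{(1)},\dots,X_{(n)}$ are the points in increasing order. The original indexing carries no further information. Then $z=\mathbf Xv$ is the vector of order statistics of $n$ standard normals. The restriction $G$ of $\mathbf X$ to $v^\perp$ is an $n\times(d-1)$ standard Gaussian matrix, independent of $z$.

Put $k=n-d$, and let $\kappa>0$ solve

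$$k+d\kappa=\sqrt{\frac{\log(e+d^2\kappa)}{\kappa}}.\tag{1}$$

The solution is unique because the left side increases and the right side decreases. We write $K$ for their common value. The standard normal density and distribution function are $\phi$ and $\Phi$. The letters $c,C$ denote positive absolute constants, and $\asymp$ means equality up to such constants.

### 2.2 Upper Bounds for Spacing Regression

Let $\gamma(u)=\phi(\Phi^{-1}(u))$ and $a_i=n\gamma(i/n)$. The gap $z_{i+1}-z_i$ is roughly exponential with mean $1/a_i$. The algorithm uses this mean as a response.

> **Algorithm 1: Spacing Regression**
>
> **Input:** the ranked points $X_{(1)},\dots,X_{(n)}$.
>
> 1. Let $\widetilde w$ minimize $\ \sum_{i=1}^{n-1}\big(a_i\langle X_{(i+1)}-X_{(i)},w\rangle-1\big)^2+n\|w\|^2$.
>
> **Output:** $\widehat v=\widetilde w/\|\widetilde w\|$.

**Theorem 1.** *Suppose $d\to\infty$ and $n/d\to1$. Uniformly over unit vectors $v$, Algorithm 1 satisfies*

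$$\mathbb E\|\widehat v-v\|^2\le(1+o(1))\kappa,\qquad \mathbb E\|\widehat v-v\|^4=O(\kappa^2).$$

**Remark.** Equation (1) counts dimensions. Before seeing any data, we know $z$ to variance $\kappa$ in all but about $K$ directions. The ranking therefore acts like $n-K$ linear equations for $v$. The remaining $d-n+K$ directions each contribute $1/d$ to the error.

**Proof Sketch.** The normalized gaps are close to independent exponentials. This reduces the risk to $\operatorname{tr}(G^\top WG+nI)^{-1}$, where $W$ is the Laplacian of a path with edge weights $a_i^2$. This trace approximately solves $k+nt=\operatorname{tr}(I+tW)^{-1}$. Counting the small eigenvalues of $W$ gives (1). ∎

### 2.3 Lower Bounds

**Theorem 2.** *Suppose $d\to\infty$ and $n/d\to1$. Then $\mathfrak R(n,d)\ge(1-o(1))\kappa$. If also $\sigma^2/\kappa\to\infty$, then $\mathfrak M(n,n,d)\ge(1-o(1))\kappa$.*

The second bound gives the learner a label for every point. It thus also applies to learners that choose which points to label, at most once each.

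**Proof Sketch.** The posterior is cut off sharply at the faces of a cone, so its Fisher information is infinite. We divide the ranking into blocks and reveal the relative position of each point between the endpoints of its block. The posterior then lives on a subspace, where its density is smooth enough for the van Trees inequality. With blocks spanning intervals much shorter than $\sqrt\kappa$, the inverse Fisher information still has trace about $\kappa$. ∎

Solving (1) gives the shape of the transition. Put $\Lambda=(d\log d)^{1/3}$.

**Corollary 3.** *Suppose $d\to\infty$ and $k=n-d=o(d)$. Then*

$$\mathfrak R(n,d)\sim\kappa\sim\begin{cases}|k|/d,&k/\Lambda\to-\infty,\\ y(x)\,\Lambda/d,&k/\Lambda\to x\in\mathbb R,\\ 2\log(d/k)/k^2,&k/\Lambda\to+\infty,\end{cases}$$

*where $y(x)$ is the positive solution of $x+y=\sqrt{4/(3y)}$.*

### 2.4 Pools of Arbitrary Size

Define

$$\rho(n,d)=\begin{cases}(d-n)/d,&n\le d-\Lambda,\\ \Lambda/d,&|n-d|<\Lambda,\\ \dfrac{d^2}{n^2(n-d)^2}\log\dfrac{en}{n-d},&n\ge d+\Lambda.\end{cases}$$

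**Theorem 4.** *For all $n,d\ge2$, we have $\mathfrak R(n,d)\asymp\rho(n,d)$. One ridge regression or one linear program yields a unit vector with $\mathbb E\|\widehat v-v\|^4\le C\rho^2$.*

**Remarks.** (1) The risk is of constant order at $n=0.99d$ and of order $d^{-2}$ at $n=1.01d$.

(2) For $n\ge2d$ the risk is of order $d^2/n^4$. Reaching direction error $e^{-Q/d}$, as active CLR does for large $Q$, therefore needs at least $c\sqrt d\,e^{Q/(4d)}$ points.

### 2.5 Lower Bounds for Empirical Risk Minimization

Passive CLR with ERM may return any vector that fits the comparisons. Near the threshold, fitting all of them is not enough.

**Proposition 5.** *Suppose $d\to\infty$ and $d^{1/3}\le k=o(d)$. With probability tending to one, some unit vector $v'$ induces the same ranking as $v$ and satisfies $\|v'-v\|^2\ge cd/k^3$.*

At $k=\lceil d^{1/3}\rceil$ this error is constant, while the minimax risk is of order $d^{-2/3}(\log d)^{1/3}$.

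## 3 Linear Regression with Labels and a Ranking

We combine the estimator of Theorem 4 with the last step of CLR, which regresses the labels on $\langle\widehat v,X_i\rangle$.

**Theorem 6.** *If $20\le m\le n$ and $\sigma^2\ge\rho(n,d)\max\{1,n/d\}$, then*

$$\mathfrak M(m,n,d)\asymp\min\{1,\sigma^2/m\}+\rho(n,d).$$

**Remark.** The condition always holds for $\sigma=1$. In that case, for $d^{2/3}\le m\le d$, a pool of $d+\sqrt{m\log d}$ points gives risk $O(1/m)$, and a pool of $d+o(\sqrt{m\log d})$ points does not. The passive guarantee of Xu et al. reaches this risk with $\widetilde O(dm)$ points.

## 4 Discussion

We have found the limit of what comparisons on a Gaussian pool can contribute to linear regression. Three questions remain open.

**Other distributions.** Our lower bounds apply to any guarantee that covers all isotropic log-concave designs. Our upper bounds use the independence of $z$ and $G$, which is special to the Gaussian.

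**Constants for larger pools.** When $n/d$ tends to a limit above one, we obtain the order of the risk but not its constant.

**Noisy rankings.** The lower bounds hold for any noise class that contains the noiseless oracle. We do not know how much noise the window can tolerate before it widens.

## Appendix A. Detailed Proofs

Facts (F1)–(F4) are stated in Appendix B. In A.1–A.4 we assume $d\to\infty$ and $n/d\to1$. An event holds *with overwhelming probability* (w.o.p.) if its failure probability is smaller than every fixed power of $1/d$. For $H\succeq0$ put $F_H(t)=\operatorname{tr}(I+tH)^{-1}$.

Equation (1) forces $\kappa\to0$: along a subsequence with $\kappa$ bounded below, its left side would be at least of order $d$ and its right side $O(\sqrt{\log d})$. It also forces $d^2\kappa\to\infty$, since otherwise the left side would be $o(d)$ and the right side at least of order $d$. Put

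$$D=K+d\kappa\ \ge\ \max\{\kappa^{-1/2},d\kappa\}\ \ge\ d^{1/3}.$$

### A.1 A Trace Estimate

Let $\Gamma$ be an $N\times p$ standard Gaussian matrix with $N,p\le2d$. Let $H\succeq0$ be deterministic with eigenvalues $h_j$, and let $g_j$ be the rows of $\Gamma$ in an eigenbasis of $H$. For $\lambda>0$ put

$$R=(\Gamma^\top H\Gamma+\lambda I)^{-1}=\Big(\sum_jh_jg_jg_j^\top+\lambda I\Big)^{-1}.$$

Define $R_j$ in the same way with the $j$th term omitted.

**Lemma 7.** *Suppose $\max_j\|R_j\|\le\tau$ w.o.p. Let $t\ge d^{1/4}\tau$ and fix $\delta\in(0,1)$. Then the following hold w.o.p., uniformly in $H$.*

*(a) $\max_j|g_j^\top R_jg_j-\operatorname{tr}R|\le d^{-1/10}(t+\operatorname{tr}R)$.*

*(b) If $N-p+\lambda t>F_H(t)$, then $\operatorname{tr}R\le(1+\delta)t$.*

*(c) If $N-p+\lambda t<F_H(t)$, then $\operatorname{tr}R\ge(1-\delta)t$.*

**Proof.** Write $T=\operatorname{tr}R$. The matrix $R_j-R\succeq0$ has rank at most one, so $0\le\operatorname{tr}R_j-T\le\tau$. Since $g_j$ is independent of $R_j$, (F1) gives w.o.p.

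$$|g_j^\top R_jg_j-\operatorname{tr}R_j|\le\|R_j\|_F\log^2d\le\sqrt{\tau(T+\tau)}\,\log^2d.$$

This proves (a). Take the trace of $RR^{-1}=I$ and apply the Sherman–Morrison formula to get

$$N-p+\lambda T=\sum_j\frac1{1+h_j\,g_j^\top R_jg_j}.$$

If $T>(1+\delta)t$, then (a) gives $g_j^\top R_jg_j\ge t$ for all $j$. The identity then yields $N-p+\lambda t\le F_H(t)$, which proves (b). If $T<(1-\delta)t$, these inequalities are reversed, which proves (c). ∎

### A.2 Proof of Theorem 1

Define $B:\mathbb R^n\to\mathbb R^{n-1}$ by $(Bx)_i=a_i(x_{i+1}-x_i)$, and put $W=B^\top B$ and $\xi=Bz$. We use the notation of A.1 with $\Gamma=G$, $H=W$, $p=d-1$ and $\lambda=n$. Three lemmas are proved at the end of this subsection.

**Lemma 8.** *For each fixed $b>0$, $F_W(b\kappa)\le b^{-1/2}K+o(D)$.*

**Lemma 9.** *W.o.p., $\max_j\|R_j\|\le\tau:=C\kappa/D$.*

**Lemma 10.** *There is a vector $E$ of independent standard exponentials, independent of $G$, such that $\|\xi-E\|^2\le d^{1/4}$ w.o.p.*

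**Step 1: the resolvent.** Fix $\delta\in(0,1/2]$. For fixed $b>1$, equation (1) and Lemma 8 give, for large $d$,

$$n-p+nb\kappa=K+(b-1)d\kappa+o(D)>F_W(b\kappa).$$

Taking $b$ close to 1 in Lemma 7 shows that $\operatorname{tr}R\le(1+\delta)\kappa$ w.o.p.

Next, $Rg_j$ is $R_jg_j$ multiplied by a number in $(0,1]$. Interlacing gives $\operatorname{tr}R_j^2\le\operatorname{tr}R^2+\tau^2$. Hence by (F1), w.o.p.,

$$g_j^\top R^2g_j\le g_j^\top R_j^2g_j\le\operatorname{tr}R^2+\tau^2+\tau^{3/2}(2\kappa)^{1/2}\log^2d.$$

The last two terms are $o(\kappa/n)$, because $n\tau=O(1)$ and $\tau/\kappa=O(d^{-1/3})$. So the event $\Omega$ on which

$$\|R\|\le\tau,\quad\operatorname{tr}R\le(1+\delta)\kappa,\quad\max_jg_j^\top Rg_j\le2\kappa,\quad\max_jg_j^\top R^2g_j\le\operatorname{tr}R^2+\delta\kappa/n$$

holds w.o.p.

**Step 2: the estimator.** Put $A=RG^\top B^\top$ and $P=BGA$. Then $0\preceq P\preceq I$ and $AA^\top=R-nR^2$. Write $\widetilde w=\alpha v+u$ with $u\perp v$. The objective is

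$$\|\alpha\xi+BGu-\mathbf 1\|^2+n\alpha^2+n\|u\|^2.$$

Minimizing over $u$ and then over $\alpha$ gives

$$u=A(\mathbf 1-\alpha\xi),\qquad\alpha=\frac{\xi^\top(I-P)\mathbf 1}{\xi^\top(I-P)\xi+n}.\tag{2}$$

Let $q=B^\top\mathbf 1$. Since $\gamma'=-\Phi^{-1}$ and $a_0=a_n=0$,

$$q_i=a_{i-1}-a_i=n\int_{(i-1)/n}^{i/n}\Phi^{-1}(s)\,ds.$$

Jensen's inequality gives $\|q\|^2\le n$. Thus $G^\top q=\sum_j\bar q_jg_j$ for deterministic $\bar q_j$ with $\sum_j\bar q_j^2\le n$, and

$$A\mathbf 1=\sum_j\bar q_jRg_j,\qquad\mathbf 1^\top P\mathbf 1=\Big\|\sum_j\bar q_jR^{1/2}g_j\Big\|^2.$$

Changing the signs of the $g_j$ preserves their law, $R$ and $\Omega$. Averaging over the signs and using (F4) gives

$$\mathbb E[\|A\mathbf 1\|^2;\Omega]\le\mathbb E[n\operatorname{tr}R^2;\Omega]+\delta\kappa,\tag{3}$$

$$\mathbb E[\|A\mathbf 1\|^4;\Omega]\le C\kappa^2,\qquad\mathbb E[(\mathbf 1^\top P\mathbf 1)^2;\Omega]\le Cn^2\kappa^2.\tag{4}$$

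In (4) we used $n\operatorname{tr}R^2\le\operatorname{tr}R$.

**Step 3: $\alpha$ is close to $1/2$.** Put $\eta=E-\mathbf 1$. On $\Omega$,

$$\operatorname{tr}(I-P)=k+n\operatorname{tr}R=o(n).$$

Apply (F3) to $\|(I-P)^{1/2}\eta\|$ and use Lemma 10. This gives $\|(I-P)^{1/2}(\xi-\mathbf 1)\|=o(\sqrt n)$ w.o.p. By (4), for each fixed $\delta'>0$ we have $\mathbf 1^\top P\mathbf 1\le\delta'n$ outside an event of probability $O(\kappa^2)$. Taking $\delta'$ small in (2), we get $|\alpha^{-1}-2|\le\delta$ outside an event of probability $O(\kappa^2)$.

**Step 4: the risk.** Outside an event of probability $O(\kappa^2)$, $\Omega$ holds and

$$\|\widehat v-v\|\le\frac{\|u\|}\alpha=\|A(\alpha^{-1}\mathbf 1-\xi)\|\le\|A(\mathbf 1-\eta)\|+\delta\|A\mathbf 1\|+(\tau d^{1/4})^{1/2}.\tag{5}$$

The last term is $o(\sqrt\kappa)$. The vector $\eta$ is centered, has identity covariance and is independent of $G$. So (3) gives

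$$\mathbb E[\|A(\mathbf 1-\eta)\|^2;\Omega]=\mathbb E[\|A\mathbf 1\|^2+\operatorname{tr}R-n\operatorname{tr}R^2;\Omega]\le(1+2\delta)\kappa.$$

Since $\|\widehat v-v\|\le2$ always, the risk is at most $(1+C\delta+o(1))\kappa$. Let $\delta\to0$. The fourth-moment bound follows from (4), (5) and (F4), with $\delta=1/2$. ∎

#### A.2.1 Proof of Lemma 8

The function $\gamma$ is concave and symmetric, and vanishes at 0 and 1. So $a_1,\dots,a_{n-1}$ is a unimodal sequence in $[1/2,n]$. Delete $O(\log^2d)$ edges of the path so that, on each remaining subpath, the $a_i$ agree within a factor $1+1/\log d$. Replace them by their minimum $a$ on that subpath. Both operations decrease $W$ and so increase $F_W$.

A subpath with $s$ vertices now has eigenvalues $4a^2\sin^2(\pi l/2s)$ for $0\le l<s$. Its contribution to the trace is at most

$$1+\int_0^s\frac{dx}{1+4ta^2\sin^2(\pi x/2s)}=1+\frac s{\sqrt{1+4ta^2}}.$$

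Therefore

$$F_W(t)\le(1+o(1))\sum_{i=1}^{n-1}\min\Big\{1,\frac1{2a_i\sqrt t}\Big\}+O(\log^2d).$$

Take $t=b\kappa$ and $L=\sqrt{\log(n^2t)}\to\infty$. By monotonicity on each half of the path, the sum is at most

$$\int_{\mathbb R}\min\Big\{n\phi(x),\frac1{2\sqrt t}\Big\}dx\le\frac L{\sqrt t}+\frac{2n\phi(L)}L\le\frac{L+2/L}{\sqrt t}=(1+o(1))b^{-1/2}K.$$

Finally, $\log^2d=o(D)$. ∎

#### A.2.2 Proof of Lemma 9

If $d\kappa\ge K/2$, then $\|R_j\|\le1/n\le C\kappa/D$. Otherwise $K/2\le k\le K$ and $D\le2K$. Put $t=400\kappa$, so that $F_W(t)\le k/8$ by Lemma 8. It follows that at most $k/4$ eigenvalues $h_i$ are at most $1/t$, and that the others satisfy $\sum1/h_i\le tk/4$.

Fix $j$. Keep the indices $i\ne j$ with $h_i>1/t$; there are at least $p+3k/4$ of them. Let $\Gamma_0$ have these $g_i$ as rows, and let $\Sigma=\operatorname{diag}(1/h_i)$. Every $u$ satisfies $u=(\Gamma_0^+\Sigma^{1/2})\Sigma^{-1/2}\Gamma_0u$ and $\|\Sigma^{-1/2}\Gamma_0u\|^2\le u^\top R_j^{-1}u$. Hence

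$$\|R_j\|\le\|\Gamma_0^+\Sigma^{1/2}\|^2.$$

Write the polar decomposition $\Gamma_0=US$, where $U$ has orthonormal columns. By rotation invariance, $U$ and $S$ are independent and $\mathbb ES=\mu I$. Since $\operatorname{tr}S\ge\|\Gamma_0\|_F^2/\|\Gamma_0\|$, we have $\mu\ge c\sqrt d$. By (F2), w.o.p.,

$$\|S^{-1}\|\le C\sqrt d/k,\qquad\|S^{-1}\|_F\le C\sqrt{d/k}.$$

Condition on such an $S$. An independent copy $\Gamma'=U'S'$ of $\Gamma_0$ satisfies $\mathbb E[\Gamma'\mid U']=\mu U'$. So Jensen's inequality and (F2) bound the $L^k$ norm of $\|\Gamma_0^+\Sigma^{1/2}\|=\|\Sigma^{1/2}US^{-1}\|$ by

$$\mu^{-1}\Big(\|\Sigma^{1/2}\|\|S^{-1}\|_F+\|\Sigma^{1/2}\|_F\|S^{-1}\|+C\sqrt k\,\|\Sigma^{1/2}\|\|S^{-1}\|\Big)\le C\sqrt{\kappa/k}.$$

By Markov's inequality, $\|R_j\|\le C\kappa/k$ with conditional probability at least $1-e^{-k}$. Since $k\ge D/4\ge d^{1/3}/4$, a union bound over $j$ finishes the proof. ∎

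#### A.2.3 Proof of Lemma 10

Take independent standard exponentials $E_0,\dots,E_n$ with sum $Z$. We may write $z_i=\Phi^{-1}(U_i)$ with $U_i=(E_0+\dots+E_{i-1})/Z$. By the mean value theorem,

$$z_{i+1}-z_i=\frac{E_i}{Z\gamma(u_i)}\qquad\text{for some }u_i\in[U_i,U_{i+1}].\tag{6}$$

Since $\gamma$ is concave and nonnegative,

$$\Big|\frac{\gamma(u)}{\gamma(u_0)}-1\Big|\le\frac{|u-u_0|}{\min\{u_0,1-u_0\}}.\tag{7}$$

By symmetry it suffices to treat $i\le n/2$. W.o.p., all $E_i\le\log^2n$ and all $|z_i|\le\log n$.

For $i\le n^{1/20}$, use $a_i\le Ci\sqrt{\log n}$. These indices contribute $O(n^{3/20}\log^4n)$ to $\|\xi-E\|^2$.

For larger $i$, Bernstein's inequality shows that w.o.p. both $nu_i/i$ and $Z/n$ are $1+O(i^{-1/2}\log n)$. Then (6) and (7) give $|\xi_i-E_i|\le Ci^{-1/2}\log^3n$. These indices contribute $O(\log^7n)$. ∎

### A.3 Proof of Theorem 2

Suppose first that $n<d$. Draw $w^*=v$ uniformly from the sphere and reveal every $\langle v,X_i\rangle$. The component of $v$ orthogonal to the points is conditionally symmetric, and its mean squared norm is $(d-n)/d$. Hence, for every $\sigma$,

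$$\min\{\mathfrak R,\mathfrak M\}\ge(d-n)/d.\tag{8}$$

By (1), this proves the theorem when $d\kappa/K\to\infty$. Passing to subsequences, we may assume $d\kappa=O(K)$. Then $d^{1/3}=O(K)$, and $\kappa\le d^{-1/2}$ for large $d$.

Fix a small $\delta>0$. Use the prior $w=rv\sim N(0,\lambda_0^{-1}I_d)$ with $\lambda_0=(1+\delta)d$. The learner sees $\mathbf X$ and $y=\mathbf Xw+\sigma\varepsilon$. For the bound on $\mathfrak R$, omit $y$ and set $\sigma^{-2}=0$. In both cases $\sigma^{-2}\le\delta/\kappa$ for large $d$.

**Step 1: blocks.** Put

$$\ell=\delta^2\sqrt\kappa,\qquad L=\sqrt{(1-\delta)\log(n^2\kappa)}.$$

The *knots* are the indices $1$, $n$, and $\lceil n\Phi(j\ell)\rceil$ for integers $|j|\le L/\ell$. Two consecutive knots $i'<i''$ bound a *block*. For this block, labeled $j$, write $b_j=i''-i'$ and $\Delta_jx=x_{i''}-x_{i'}$. The first and last blocks are *outer*. The other $M=(2+o(1))L/\ell$ blocks are *inner*, and inner block $j$ ends at $\lceil n\Phi(j\ell)\rceil$.

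We have $L\ell\to0$ and $n\ell\phi(L)\asymp\delta^2(n^2\kappa)^{\delta/2}\to\infty$. Therefore $\min_jb_j\to\infty$, and $b_j=(1+o(1))n\ell\phi(j\ell)$ uniformly over inner blocks. We claim that, uniformly over inner blocks,

$$\mathbb E\big|\ell^2(\Delta_jz)^{-2}-1\big|\to0.\tag{9}$$

To see this, put $u_0=\Phi(j\ell)$ and $\bar u=\min\{u_0,1-u_0\}$. For some $u\in[U_{i'},U_{i''}]$,

$$\frac\ell{\Delta_jz}=\frac{b_j/n}{\Delta_jU}\cdot\frac{\gamma(u)}{\gamma(u_0)}\cdot\frac{n\ell\phi(j\ell)}{b_j}.$$

The last factor tends to 1. The first tends to 1 in $L^4$, because $\Delta_jU\sim\mathrm{Beta}(b_j,n+1-b_j)$. For the middle factor, note that $b_j/(n\bar u)=O(L\ell)\to0$ and hence $n\bar u\to\infty$. The $L^4$ norm of $u-u_0$ is $O(b_j/n+\sqrt{\bar u/n})=o(\bar u)$. By (7), the middle factor also tends to 1 in $L^4$. This proves (9).

**Step 2: the posterior.** For every non-knot $i$, lying between the knots $i'$ and $i''$, reveal

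$$\beta_i=\frac{z_i-z_{i'}}{z_{i''}-z_{i'}}.$$

This can only lower the Bayes risk. Let $V$ be the space of $x\in\mathbb R^n$ with $x_i=(1-\beta_i)x_{i'}+\beta_ix_{i''}$ at every non-knot. It contains $z$ and has dimension $N=M+3$.

Expressing $z$ through its knot values and $\beta$ has Jacobian

$$\psi(z)=\prod_j(\Delta_jz)_+^{\,b_j-1}.$$

So, given $\beta$, the density of $z$ on $V$ is proportional to $\psi(z)e^{-\|z\|^2/2}$. The function $\psi$ is homogeneous of degree $n-N$.

Condition on $\beta$, which is independent of $w$ and $G$. Project the columns of $\mathbf X$ onto $V$ and $V^\perp$ to obtain $\mathbf X_V$ and $\mathbf X_\perp$. Given $v$, these two matrices are independent, with the following laws.

- $\mathbf X_\perp$ annihilates $v$ and is standard Gaussian on $v^\perp$.
- $\mathbf X_V$ has density proportional to $\psi(\mathbf X_Vv)$ with respect to standard Gaussian measure. The normalizing constant does not depend on $v$.

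The kernel $\mathcal S$ of $\mathbf X_\perp$ has dimension $d-(n-N)=N-k$. This exceeds 1, since $N\ge K/\delta^2$ and $k\le K$. By rotation invariance, given $\mathbf X_\perp$, the vector $v$ is uniform on the unit sphere of $\mathcal S$. Observing $\mathbf X_V$ multiplies this law by $\psi(\mathbf Xv)$.

The radius $r$ is independent of $(v,\mathbf X,\beta)$ and has density proportional to

$$r^{d-1}e^{-\lambda_0r^2/2}=r^{\dim\mathcal S-1}\,r^{n-N}e^{-\lambda_0r^2/2}.$$

Use polar coordinates on $\mathcal S$ and the homogeneity of $\psi$. Given all the data $\mathcal D=(\mathbf X,\beta,y)$, the density of $w$ on $\mathcal S$ is then proportional to

$$\psi(\mathbf Xw)\exp\Big(-\frac{\lambda_0}2\|w\|^2-\frac{\|y-\mathbf Xw\|^2}{2\sigma^2}\Big).\tag{10}$$

**Step 3: Fisher information.** Since every $b_j\ge4$, the density (10) is twice continuously differentiable, with Gaussian decay. By integration by parts, its score has mean zero, and the covariance $J$ of the score equals the expected Hessian of the negative log density. That is, for $u\in\mathcal S$,

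$$u^\top Ju=\lambda_0\|u\|^2+\sigma^{-2}\|\mathbf Xu\|^2+\sum_j(b_j-1)\theta_j(\Delta_j\mathbf Xu)^2,\qquad\theta_j=\mathbb E[(r\Delta_jz)^{-2}\mid\mathcal D].$$

Let $f(w)$ be $w$ or $w/\|w\|$. Another integration by parts and the Cauchy–Schwarz inequality give

$$\operatorname{Cov}(f(w)\mid\mathcal D)\succeq\mathbb E[\nabla f\mid\mathcal D]\,J^{-1}\,\mathbb E[\nabla f\mid\mathcal D]^\top.\tag{11}$$

Call a block *bad* if it is outer or if $\ell^2\theta_j>1+2\delta$. The variable $r^{-2}$ is independent of $z$ and tends to $1+\delta$ in $L^1$. So (9) and Jensen's inequality give $\mathbb E|\ell^2\theta_j-(1+\delta)|\to0$ uniformly over inner blocks. The expected number of bad blocks is therefore $o(K)$.

Put $\lambda=\lambda_0+\delta K/\kappa$, and define $H$ on $V$ by

$$x^\top Hx=\frac{1+2\delta}{\ell^2}\sum_{j\text{ inner}}b_j(\Delta_jx)^2+\frac\delta\kappa\|x\|^2.$$

Let $J_0=\mathbf X^\top H\mathbf X+\lambda I$ on $\mathcal S$. Let $J_1$ be $J_0$ plus the rank-one terms of $J$ that come from bad blocks, so that $J\preceq J_1$. Each such term lowers the trace of the inverse by at most $1/\lambda\le\kappa/(\delta K)$.

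Let $R$ be the inverse of the compression of $J_0$ to $\mathcal S\cap v^\perp$. By interlacing, $\operatorname{tr}J_0^{-1}\ge\operatorname{tr}R$. Hence

$$\mathbb E\operatorname{tr}J_1^{-1}\ge\mathbb E\operatorname{tr}R-o(\kappa).\tag{12}$$

Given $(\beta,v,\mathbf X_\perp)$, the form $H$ is fixed, and $\mathbf X:\mathcal S\cap v^\perp\to V$ is a standard Gaussian matrix. So $R$ has the form in A.1, with $N-p=k+1$ and $\tau=1/\lambda$.

**Step 4: the spectrum of $H$.** Let $s=\lceil\delta^{-3}\rceil$, and form $\lfloor M/s\rfloor$ groups of $s$ consecutive inner blocks. Within a group, all $b_j$ equal $(1+o(1))b$ for some $b$.

Fix a group and an integer $1\le l\le\delta s/\pi$. Consider $x\in V$ whose values $\zeta_0,\dots,\zeta_s$ at the knots of the group are a combination of the vectors $(\sin(\pi l'j/s))_{j=0}^s$ with $1\le l'\le l$. Let $x$ vanish at all other knots. Then $\zeta_0=\zeta_s=0$, and the vector of successive differences satisfies $\|\Delta\zeta\|\le(\pi l/s)\|\zeta\|$.

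Every entry of $x$ in the $j$th block of the group has absolute value at least $|\zeta_j|-|\zeta_j-\zeta_{j-1}|$. So $\|x\|\ge(1-\delta-o(1))\sqrt b\,\|\zeta\|$, and

$$\frac{x^\top Hx}{\|x\|^2}\le\mu_l:=(1+C\delta)\Big(\frac{\pi l}{s\ell}\Big)^2+\frac\delta\kappa.$$

Vectors from different groups are orthogonal for both quadratic forms. By the Courant–Fischer theorem, $H$ has at least $l\lfloor M/s\rfloor$ eigenvalues not exceeding $\mu_l$.

For $t\in[\kappa/2,\kappa]$ put $h=\pi\sqrt t/(s\ell)$. Then $h\le\pi\delta$, and $lh$ ranges up to order $1/\delta$. Comparing a sum with $\int_0^\infty(1+x^2)^{-1}dx=\pi/2$ gives

$$F_H(t)\ge\Big\lfloor\frac Ms\Big\rfloor\sum_{1\le l\le\delta s/\pi}\frac{1-C\delta}{1+l^2h^2}\ge(1-C\delta)\frac{M\ell}{2\sqrt t}\ge(1-C\delta)K\sqrt{\kappa/t}.$$

Choose $t=(1-C'\delta)\kappa$ with $C'$ a large absolute constant. Then

$$k+1+\lambda t\le k+1+d\kappa+\delta K=(1+\delta)K+1<F_H(t).$$

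Also $t/\tau\ge\delta K/2\ge d^{1/4}$. Lemma 7(c) and (12) now give

$$\mathbb E\operatorname{tr}J_1^{-1}\ge(1-C\delta)\kappa.\tag{13}$$

**Step 5: the two risks.** For $\mathfrak R$, take $f(w)=w/\|w\|$. Without labels, $r$ is independent of $(v,\mathcal D)$. So $\mathbb E[\nabla f\mid\mathcal D]=\mathbb E[r^{-1}](I-S)$, where $S=\mathbb E[vv^\top\mid\mathcal D]$ has trace one and $\mathbb E[r^{-1}]\ge1$. By (11), the posterior variance of $v$ is at least

$$\operatorname{tr}\big((I-S)J_1^{-1}(I-S)\big)\ge\operatorname{tr}J_1^{-1}-2/\lambda=\operatorname{tr}J_1^{-1}-o(\kappa).$$

For $\mathfrak M$, take $f(w)=w$. The posterior variance is at least $\operatorname{tr}J_1^{-1}$. We may restrict to estimators with values in the unit ball. For these, the event $\|w\|>1$ contributes an exponentially small amount to the Bayes risk.

In both cases (13) gives the lower bound $(1-C\delta-o(1))\kappa$. Let $\delta\to0$. ∎

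### A.4 Proof of Corollary 3

Theorems 1 and 2 give $\mathfrak R\sim\kappa$. For fixed $y>0$, evaluate (1) at $y\Lambda/d$ and divide by $\Lambda$. The two sides become $k/\Lambda+y$ and $\sqrt{4/(3y)}+o(1)$. Monotonicity then gives the middle case.

If $k/\Lambda\to-\infty$, the same comparison gives $d\kappa/\Lambda\to\infty$ and $K=o(\Lambda)$. So $d\kappa\sim|k|$.

If $k/\Lambda\to\infty$, it gives $d\kappa=o(\Lambda)$. So $k^2\kappa\sim\log(d^2\kappa)$, and taking logarithms shows that $\log(d^2\kappa)\sim2\log(d/k)$. ∎

### A.5 Proof of Theorem 4

**Lemma 11.** *For all $n,d\ge2$, any estimator of a unit vector $w^*$ from the ranking and all $n$ labels has worst-case risk at least $c\min\{1,d^2/n^4,\sigma^2d/n\}$.*

**Proof.** Let $p=d-1$ and $h\le1/2$. Take $w^*=(\sqrt{1-h^2},h\omega/\sqrt p)$ with $\omega$ uniform on $\{\pm1\}^p$. Condition on the unsorted points, and write $X_i-X_j=(x_1,x')$. By Hoeffding's inequality, the comparison of this pair differs from $\operatorname{sign}x_1$ with probability at most

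$$\exp\Big(-\frac{p\,x_1^2}{4h^2\|x'\|^2}\Big).$$

The entropy of a Bernoulli$(q)$ variable is at most $2\sqrt q$. Integrating over $x_1$ and then $x'$, the conditional entropy of this comparison is at most $4h$. So the ranking carries at most $2n^2h$ nats about $\omega$. The labels carry at most $nh^2/(2\sigma^2)$.

Take $h^2=c\min\{1,d^2/n^4,\sigma^2d/n\}$, so that the total is at most $p/4$. The coordinates of $\omega$ are independent, so Pinsker's inequality gives

$$\sum_l\mathbb E\big(\mathbb E[\omega_l\mid\text{data}]\big)^2\le2\sum_lI(\omega_l;\text{data})\le p/2.$$

The Bayes risk is therefore at least $h^2/2$. ∎

**Lemma 12.** *There is an absolute constant $C_2$ such that, for $n\ge C_2d$, any unit vector $\widehat v$ consistent with the ranking satisfies $\mathbb E\|\widehat v-v\|^4\le C(d/n^2)^4$.*

**Proof.** Consider the even indices $i\in[n/3,2n/3]$; there are $n'\ge n/7$ of them. By (6), outside an event of probability $Ce^{-cn}$, each has $z_{i+1}-z_i\le CE_i/n$. List these indices by increasing $E_i$. Let $E_{(l)}$ be the sorted values, and let $g_l$ be the corresponding differences of consecutive rows of $G$. The $g_l$ are independent $N(0,2I_{d-1})$ vectors, independent of $E$.

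Let $s^*$ be the least $s$ such that every unit $u\perp v$ has $\langle g_l,u\rangle\le-1$ for some $l\le s$. Each of these halfspaces has the same constant probability. So the Vapnik–Chervonenkis inequality gives $\mathbb P(s^*>s)\le e^{-cs}$ for $Cd\le s\le n'$.

Write $\widehat v=\alpha v+u$ with $u\perp v$. Consistency gives $\|u\|\le\alpha(z_{i+1}-z_i)$ for one of the first $s^*$ listed indices. Hence $\alpha>0$ and

$$\|\widehat v-v\|\le\|u\|/\alpha\le CE_{(s^*)}/n.$$

For $s\le n'/2$ we have $\mathbb EE_{(s)}^4\le C(s/n)^4$. Since $s^*$ is independent of $E$, the fourth moment is at most $Cd^4/n^8+Ce^{-cn}$, and the first term dominates. ∎

We now prove the theorem. Theorems 1 and 2 and Corollary 3 hold along every sequence with $d\to\infty$ and $n/d\to1$, and the corollary gives $\kappa\asymp\rho$ along such sequences. Arguing by contradiction, there are absolute constants $c_1,C_1,d_0$ with the following property. Whenever $d\ge d_0$ and $|n-d|\le c_1d$,

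- Algorithm 1 has fourth moment at most $C\rho^2$;
- $\mathfrak R\ge c\rho$;
- $\mathfrak M(n,n,d)\ge c\rho$, provided $\sigma^2\ge C_1\rho$.

Two cases remain outside this region.

If $n\le d$, then $\rho\asymp1$ and the upper bound is trivial. The lower bound follows from (8) when $d\ge d_0$, and from Lemma 11 when $d<d_0$.

If $n>d$, then $n-d\ge cn$ and $\rho\asymp d^2/n^4$. Lemma 11 gives the lower bound. For $n\ge C_2d$, find a consistent vector by linear programming and apply Lemma 12. For $n<C_2d$ and $d\ge d_0$, run Algorithm 1 on $X_1,\dots,X_{\lfloor(1+c_1)d\rfloor}$. In the remaining case $\rho\asymp1$. ∎

### A.6 Proof of Proposition 5

Divide $[-1,1]$ into $4k$ intervals of equal length. Let $T_j(x)$ be the distance from $x$ to the complement of the $j$th interval. If $\|\theta\|_\infty\le1/2$, then $x+\sum_j\theta_jT_j(x)$ is strictly increasing.

The vectors $t_j=(T_j(z_i))_{i\le n}$ have disjoint supports. The number of $z_i$ in the middle half of an interval is binomial with mean of order $n/k\to\infty$. So, with probability tending to one, at least $3k$ of the vectors satisfy $\|t_j\|^2\ge cn/k^3$. Let $V$ be the span of $3k$ such vectors.

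The space $\mathcal S=\{u\perp v:Gu\in V\}$ has dimension $2k-1$. Given $z$ and the projection of $G$ onto $V^\perp$, the map $G:\mathcal S\to V$ is standard Gaussian. It is injective, and its squared norm is at most $Ck$ with probability tending to one.

The polytope $\{\theta\in\mathbb R^{3k}:\|\theta\|_\infty\le1/2,\ \sum_j\theta_jt_j\in G\mathcal S\}$ has dimension $2k-1$. Any vertex $\theta$ therefore has at least $2k-1$ coordinates equal to $\pm1/2$. Take $u\in\mathcal S$ with $Gu=\sum_j\theta_jt_j$. Then $\mathbf X(v+u)$ is strictly increasing, and

$$\|u\|^2\ge\frac{\|Gu\|^2}{Ck}\ge\frac{cn}{k^3}.$$

The vector $v'=(v+u)/\|v+u\|$ satisfies $\|v'-v\|^2\ge\|u\|^2/(1+\|u\|^2)\ge cd/k^3$, because $d/k^3\le1$. ∎

### A.7 Proof of Theorem 6

**Lower bound.** Two positive multiples of one vector induce the same ranking. Le Cam's method for such a pair gives $c\min\{1,\sigma^2/m\}$, as in Xu et al. (2018).

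The lower bounds in A.5 all allow $n$ labels. They give $\mathfrak M\ge c\rho$ when $\sigma^2\ge C_1\rho\max\{1,n/d\}$, where we may take $C_1\ge1$. To remove $C_1$, restrict to $\|w^*\|\le C_1^{-1/2}$ and rescale. This multiplies the noise variance by $C_1$ and costs a factor $C_1$ in the bound.

**Upper bound.** The zero estimator has risk at most 1. So we may assume $n\ge d/2$, and it suffices to prove the bound $C(\sigma^2/m+\rho)$. Discarding half of the labels, we may also assume $10\le m\le n/2$.

Let $\mathcal L$ be the labeled set, let $\widehat v$ be as in Theorem 4, and put $x=\mathbf X(\widehat v-v)$. Regress the labels on $(z+x)_{\mathcal L}$, clip the coefficient to $[0,1]$, and call the result $\widehat r$. Then

$$|\widehat r-r|\le\frac{2(\|x_{\mathcal L}\|+\sigma|g|)}{\|z_{\mathcal L}\|},$$

where $g$ is standard normal and independent of $(\mathbf X,\mathcal L)$. This follows from the least squares formula when $\|x_{\mathcal L}\|\le\|z_{\mathcal L}\|/2$, and from clipping otherwise. Since $\|z_{\mathcal L}\|^2\sim\chi^2_m$, the noise term contributes $O(\sigma^2/m)$ to the risk.

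Let $Y$ be the average of $\|z_S\|^{-2}$ over all sets $S$ of size $m-1$. At least half of these sets avoid any given index. Averaging over $\mathcal L$ therefore gives

$$\mathbb E\Big[\frac{\|x_{\mathcal L}\|^2}{\|z_{\mathcal L}\|^2}\,\Big|\,\mathbf X\Big]\le\frac{2m}n\,Y\|x\|^2\le2\,(mY)\,\frac{\|\mathbf X\|^2}n\,\|\widehat v-v\|^2.$$

By Jensen's inequality, $\mathbb E(mY)^4\le\mathbb E(m/\chi^2_{m-1})^4\le C$. Also $\mathbb E(\|\mathbf X\|^2/n)^4\le C$. Hölder's inequality and Theorem 4 bound the expectation of the right side by $C\rho$. Finally, $\|\widehat r\,\widehat v-w^*\|\le|\widehat r-r|+\|\widehat v-v\|$. ∎

## Appendix B. Auxiliary Technical Results

**(F1)** (Hanson–Wright inequality.) For a standard Gaussian vector $g$, a symmetric matrix $A$ and $s\ge1$,

$$\mathbb P\big(|g^\top Ag-\operatorname{tr}A|>s\|A\|_F\big)\le2e^{-cs}.$$

**(F2)** (Halko et al., 2011, Section 10.1.) Let $\Gamma$ be a $(p+s)\times p$ standard Gaussian matrix with $s\ge4$. Outside an event of probability $Ce^{-s}$, its pseudoinverse satisfies

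$$\|\Gamma^+\|\le C\sqrt{p+s}/s,\qquad\|\Gamma^+\|_F\le C\sqrt{p/s}.$$

For fixed matrices $S,T$ and $q\ge1$, the Chevet–Gordon inequality and Gaussian concentration give

$$\big(\mathbb E\|S\Gamma T\|^q\big)^{1/q}\le\|S\|\|T\|_F+\|S\|_F\|T\|+C\sqrt q\,\|S\|\|T\|.$$

**(F3)** (Bobkov and Ledoux, 1997.) If $f$ is a 1-Lipschitz function of independent standard exponentials, then $\mathbb P(f>\mathbb Ef+s)\le Ce^{-cs}$ for $s\ge0$.

**(F4)** Let $\eta_j$ be independent random signs or centered standard exponentials, and let $x_j$ be fixed vectors. Expanding the norms gives

$$\mathbb E\Big\|\sum_j\eta_jx_j\Big\|^2=\sum_j\|x_j\|^2,\qquad\mathbb E\Big\|\sum_j\eta_jx_j\Big\|^4\le C\Big(\sum_j\|x_j\|^2\Big)^2.$$
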